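\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\SACE}{\mathrm{SACE}}

\title{\bf An elementary proof and a correction of bounds on the causal effect among always-survivors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Chen, Cui and Yang (2024), which bounds the survivor average causal effect without monotonicity, both given covariates and overall. We prove the conditional bounds, and their sharpness, for every integrable outcome and arbitrary covariates. The proof uses two elementary probability inequalities and one uniform random variable. The overall bounds are false as printed, as an example with a binary covariate shows. The same argument repairs them: the sharp endpoints are the zeros of two explicit integrals, obtained from the original ones by deleting one entry of a minimum or maximum and shifting one argument. This also gives a necessary and sufficient condition for the printed bounds to hold. No linear programming, duality, convex analysis or earlier identification result is used.
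\end{abstract}

\section{Introduction}

An outcome is `truncated by death' if it exists only for subjects who live until follow-up. Treatment may change who lives, so the survivors in the two arms of an experiment need not be comparable. The survivor average causal effect (SACE) avoids this difficulty by restricting attention to the principal stratum of subjects who would live in either arm (Frangakis and Rubin, 2002).

Zhang and Rubin (2003) bounded the SACE by differences of trimmed means. Imai (2008) established sharpness by reducing the problem to the contaminated-data model of Horowitz and Manski (1995). Lee (2009) developed trimming bounds with covariates under monotonicity, and Huber and Mellace (2015) treated further strata. Chen, Cui and Yang (2024), henceforth CCY, expressed the bounds as integrals over an outcome threshold. Their main result, Theorem~3.1, makes two assertions: one bounds the SACE given covariates, and the other bounds the overall SACE. At each threshold, their proof converts a fractional program in nine variables into a linear program and enumerates the dual vertices by computer, following Balke and Pearl (1997).

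Without monotonicity, passing from conditional to overall bounds is delicate, because the unknown always-survivor shares are also the averaging weights. Freiman and Small (2014) searched jointly over these shares for a binary covariate. Ji, Lei and Spector (2023) handled ratios with an unidentified denominator through the sign of a linear functional, a device that goes back to Jagannathan (1966) and Dinkelbach (1967). The closest work to our overall bounds is that of Semenova, Khandamiryan and Korobka (2026), henceforth SKK. They point out that the smallest shares can miss the overall endpoint, and they write that endpoint as a fractional program over share functions. Their Theorem~2.1, stated for continuous outcomes, identifies it as the root of a scalar equation. Their derivation first optimizes over outcomes at a fixed share, then obtains convexity from an identity of Rockafellar and Uryasev (2000), and finally optimizes over the share.

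Our aim is a proof that needs none of this machinery. The results are the following. (1) We prove the conditional assertion of CCY in full, including attainment of both bounds, with square-integrability weakened to integrability. (2) We show that the overall assertion is false, so that it cannot be proved as printed. (3) We prove the sharp replacement by the same argument, for discrete, continuous and mixed outcomes alike, and determine exactly when it agrees with the printed formula.

Several ingredients are borrowed. Integration over thresholds is the idea of CCY. The two probability inequalities are those underlying Horowitz and Manski (1995). The extremal distributions are the trimmed ones of Zhang and Rubin (2003), realized here by the classical quantile coupling. The description of the overall endpoint as a root is due to the authors named above. What we add is the direct route through these ingredients, the integral formula (\ref{H}) from which the unknown share has been eliminated, and the exact error term for the printed bounds.

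Section~2 describes the model. Section~3 states the bounds and gives the counterexample. Section~4 applies the argument under additional assumptions, and Section~5 concludes. The proofs are collected in Appendix~A.

\section{The `truncation by death' model}

Let $Z\in\{0,1\}$ be the treatment and $W$ a covariate with values in any measurable space. Under treatment $z$, let $S(z)\in\{0,1\}$ indicate survival and let $Y(z)$ be the real outcome. When $S(z)=0$ we give $Y(z)$ the dummy value $0$. The always-survivor stratum is the event $g_0=\{S(1)=S(0)=1\}$, and its share is $\pi_{0\cdot w}=\Pr(g_0\mid W=w)$. The targets are
\[
\SACE_w=E\{Y(1)-Y(0)\mid g_0,W=w\},\qquad \SACE=E\{Y(1)-Y(0)\mid g_0\}.
\]
Throughout, $E|Y(z)|<\infty$ for $z=0,1$. Statements conditional on $W=w$ are meant for almost every $w$.

\begin{assumption}[Stable unit treatment value]\label{a1}
Subjects do not interfere with one another, and we observe $(W,Z,S,Y)$ with $S=S(Z)$ and $Y=Y(Z)$.
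\end{assumption}

\begin{assumption}[Ignorability]\label{a2}
$Z\perp\{Y(1),Y(0),S(1),S(0)\}\mid W$, and $0<\Pr(Z=1\mid W)<1$.
\end{assumption}

These are the assumptions that CCY use.\footnote{Positivity is implicit in their definitions. The display in the March 2024 version also conditions on the principal stratum, but the accompanying text and derivations condition on $W$ alone, as does the display in the later version. The literal reading would not suffice. Let half the subjects be always-survivors with both outcomes $0$, assigned by a fair coin. Let the others survive only under treatment, have outcome $1$, and all be treated. Then both bounds in (\ref{cond}) equal $2/3$, while the effect is $0$.}
We keep their notation for the identified quantities:
\begin{align*}
P_{1\cdot zw}&=\Pr(S=1\mid Z=z,w)=\Pr\{S(z)=1\mid w\},\\
F_{11\cdot zw}(y)&=\Pr(S=1,Y\le y\mid Z=z,w)=\Pr\{S(z)=1,Y(z)\le y\mid w\},\\
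F_{01\cdot zw}(y)&=P_{1\cdot zw}-F_{11\cdot zw}(y).
\end{align*}
By inclusion--exclusion,
\begin{equation}\label{q}
\pi_{0\cdot w}\ \ge\ q_w:=\max\{0,\,P_{1\cdot 1w}+P_{1\cdot 0w}-1\}.
\end{equation}
CCY write $q_w$ as $P_{1\cdot0w}-\pi^{\max}_{2\cdot w}$, where $\pi^{\max}_{2\cdot w}=\min\{P_{1\cdot0w},1-P_{1\cdot1w}\}$.

Call a joint law of $W$, $Z$ and the potential variables \emph{compatible} if it satisfies Assumptions \ref{a1}--\ref{a2} and reproduces the observed law. All compatible laws have the same value of $E|Y(z)|$. Every sharpness claim below comes from the next construction, which is verified in Appendix~\ref{pf1}.

\begin{prop}\label{law}
Let $r_w$ be measurable in $w$, with $q_w\le r_w\le\min\{P_{1\cdot0w},P_{1\cdot1w}\}$. There is a compatible law under which $\pi_{0\cdot w}=r_w$ and, for all $y$,
\begin{align*}
\Pr\{Y(1)>y,\,g_0\mid w\}&=\min\{F_{01\cdot1w}(y),\,r_w\},\\
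\Pr\{Y(0)\le y,\,g_0\mid w\}&=\min\{F_{11\cdot0w}(y),\,r_w\}.
\end{align*}
\end{prop}

\section{Bounds under ignorability alone}

All integrals in $y$ are over the real line. For real $u$ and $v$,
\[
u-v=\int\{I(u>y)+I(v\le y)-1\}\,dy,
\]
and the absolute value of the integrand has integral $|u-v|$. Take $u=Y(1)-t$ and $v=Y(0)$, where $t$ is any real number. Fubini's theorem gives
\begin{equation}\label{tail}
\begin{split}
&E[\{Y(1)-Y(0)-t\}I(g_0)\mid w]\\
&\qquad=\int\big[\Pr\{Y(1)>y+t,\,g_0\mid w\}+\Pr\{Y(0)\le y,\,g_0\mid w\}-\pi_{0\cdot w}\big]\,dy.
\end{split}
\end{equation}
The integral converges absolutely, and still does so after averaging over $W$.

The integrands of CCY are defined when $q_w>0$. They are
\begin{align*}
R_0(y,w)&=\min\left\{\frac{F_{01\cdot1w}(y)}{q_w},\ \frac{F_{11\cdot0w}(y)}{q_w},\ \frac{F_{01\cdot1w}(y)+F_{11\cdot0w}(y)}{q_w}-1,\ 1\right\},\\
L_0(y,w)&=\max\left\{-\frac{F_{11\cdot1w}(y)}{q_w},\ -\frac{F_{01\cdot0w}(y)}{q_w},\ 1-\frac{F_{11\cdot1w}(y)+F_{01\cdot0w}(y)}{q_w},\ -1\right\}.
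\end{align*}
The following result contains the first assertion of their theorem.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a2}, if $q_w>0$, then
\begin{equation}\label{cond}
\int L_0(y,w)\,dy\ \le\ \SACE_w\ \le\ \int R_0(y,w)\,dy.
\end{equation}
Both integrals converge absolutely. Each bound is attained by a compatible law, simultaneously for all such $w$.
\end{theorem}

The proof is in Appendix~\ref{pf2}. It is short because the four-term minimum separates into one term for each arm:
\begin{equation}\label{split}
\min\{a,r\}+\min\{b,r\}-r=\min\{a,\ b,\ a+b-r,\ r\}.
\end{equation}
This identity holds because a sum of two minima is the minimum of the four possible sums.

The second assertion of CCY is that $L_0\le\SACE\le R_0$, where
\[
L_0=\frac{E\{q_W\int L_0(y,W)\,dy\}}{E(q_W)},\qquad
R_0=\frac{E\{q_W\int R_0(y,W)\,dy\}}{E(q_W)}.
\]
Here $E(q_W)>0$ is required, and values of $w$ with $q_w=0$ contribute zero. This assertion is false.

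\begin{remark}\label{counter}
Let $W$ be a fair coin, and let $Z$ be a fair coin independent of $W$ and of all potential variables. Put $Y(0)=0$, and put $Y(1)=W$ whenever $S(1)=1$. Give the survival types these conditional probabilities:
\[
\begin{array}{c|cccc}
(S(1),S(0))&(1,1)&(1,0)&(0,1)&(0,0)\\\hline
W=0&9/16&3/16&3/16&1/16\\
W=1&11/16&1/16&1/16&3/16
\end{array}
\]
Then $P_{1\cdot zw}=3/4$ and $q_w=1/2$ for all $z,w$. Moreover, $L_0(y,w)=R_0(y,w)=I(0\le y<w)$. Hence
\[
L_0=R_0=\frac12,\qquad\text{whereas}\qquad\SACE=\Pr(W=1\mid g_0)=\frac{11}{20}.
\]
The error is in the last step of Appendix A.4 of CCY. Replacing $\pi_{0\cdot w}$ by $q_w$ widens each conditional interval. It also changes the weights in $\SACE=E(\pi_{0\cdot W}\SACE_W)/E(\pi_{0\cdot W})$, and this can move the average either way.
\end{remark}

To repair the assertion, drop the fourth entry of the minimum and shift the treated outcome. Define $h_w(a,b)=\min\{a,\,b,\,a+b-q_w\}$ and
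\begin{equation}\label{H}
\begin{aligned}
H_R(t)&=E\int h_W\big(F_{01\cdot1W}(y+t),\,F_{11\cdot0W}(y)\big)\,dy,\\
H_L(t)&=-E\int h_W\big(F_{11\cdot1W}(y+t),\,F_{01\cdot0W}(y)\big)\,dy.
\end{aligned}
\end{equation}
With $x_+=\max\{x,0\}$, define also
\begin{align*}
D_R(t)&=E\int\big[\min\{F_{01\cdot1W}(y+t),\,F_{11\cdot0W}(y)\}-q_W\big]_+\,dy,\\
D_L(t)&=E\int\big[\min\{F_{11\cdot1W}(y+t),\,F_{01\cdot0W}(y)\}-q_W\big]_+\,dy.
\end{align*}
All four functions depend only on the observed law.

\begin{theorem}\label{overall}
Suppose that Assumptions \ref{a1}--\ref{a2} hold and $E(q_W)>0$.
\begin{enumerate}
\item[(i)] $H_L$ and $H_R$ have unique zeros $L^*$ and $R^*$, and
\[
L^*\le\SACE\le R^*.
\]
Each bound is attained by a compatible law.
\item[(ii)] The zeros satisfy
\[
L^*=L_0-\frac{D_L(L^*)}{E(q_W)},\qquad R^*=R_0+\frac{D_R(R^*)}{E(q_W)}.
\]
The bound $\SACE\le R_0$ holds for every compatible law if and only if $D_R(R_0)=0$. The bound $L_0\le\SACE$ does so if and only if $D_L(L_0)=0$.
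\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf3}. By (ii), the printed interval always lies inside the sharp one. The two agree when there are no covariates, by Theorem~\ref{main}. In Remark~\ref{counter}, direct integration gives $H_L(t)=(2-5t)/8$ and $H_R(t)=(3-5t)/8$ for $0\le t\le1$. The sharp interval there is $[2/5,3/5]$, which contains $11/20$.

The function $H_L$ equals the value function $G_L$ of SKK, which they define through a minimization over the share at each covariate value. Formula (\ref{H}) gives that value in closed form for every integrable outcome. The crossing level used in Appendix~\ref{pf3} is the counterpart of their condition that the two trimming cutoffs differ by $t$.

\section{Bounds under monotonicity and/or stochastic dominance}

CCY also bound the SACE under one or both of the following restrictions.

\begin{assumption}[Monotonicity]\label{a3}
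$S(1)\ge S(0)$ almost surely.
\end{assumption}

\begin{assumption}[Stochastic dominance]\label{a4}
For $z=0,1$ and all $y$, whenever both strata have positive probability given $w$,
\[
\Pr\{Y(z)\le y\mid g_0,w\}\le\Pr\{Y(z)\le y\mid S(z)=1,S(1-z)=0,w\}.
\]
\end{assumption}

In our argument these restrictions change only the denominators. Choose $d,e_0,e_1$ as follows:
\[
\begin{array}{l|ccc}
&d&e_0&e_1\\\hline
\text{Assumption \ref{a3}}&P_{1\cdot0w}&P_{1\cdot0w}&P_{1\cdot0w}\\
\text{Assumption \ref{a4}}&q_w&P_{1\cdot0w}&P_{1\cdot1w}\\
\text{Both}&P_{1\cdot0w}&P_{1\cdot0w}&P_{1\cdot1w}
\end{array}
\]

\begin{prop}\label{extra}
Under Assumptions \ref{a1}--\ref{a2} and the assumptions of any row with $d>0$,
\begin{align*}
\SACE_w&\le\int\big[\min\{F_{01\cdot1w}(y)/d,1\}+\min\{F_{11\cdot0w}(y)/e_0,1\}-1\big]\,dy,\\
\SACE_w&\ge\int\big[1-\min\{F_{01\cdot0w}(y)/d,1\}-\min\{F_{11\cdot1w}(y)/e_1,1\}\big]\,dy.
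\end{align*}
\end{prop}

The proof is in Appendix~\ref{pf4}. Expanding the minima gives the bounds on $\SACE_w$ in Theorems 4.1, 4.3 and 4.4 of CCY. Under Assumption~\ref{a3} the weights $\pi_{0\cdot w}=P_{1\cdot0w}$ are identified, so their overall bounds follow by averaging. Under Assumption~\ref{a4} alone their overall bounds fail. The law in Remark~\ref{counter} satisfies that assumption with equality, and both of their bounds are again $1/2$.

\section{Discussion}

The conditional half of the theorem of CCY needs no optimization. Each arm contributes one probability inequality, and a single law makes both inequalities exact at every threshold. Such a law is needed for sharpness of the integrated bounds, since optimizing at each threshold separately does not show that the optimizers fit together. The overall half needs a correction, and the same inequalities and construction supply it. We have not treated estimation, or effects in the strata where one of the two outcomes is undefined.

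\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Balke, A., Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.

Chen, A., Cui, X., Yang, G. (2024). A unified framework for bounding causal effects on the always-survivor and other populations. arXiv:2403.13398. Later retitled: Sharp bounds on subgroup heterogeneous causal effects under sample selection.

Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science} 13, 492--498.

Frangakis, C.E., Rubin, D.B. (2002). Principal stratification in causal inference. \emph{Biometrics} 58, 21--29.

Freiman, M.H., Small, D.S. (2014). Large sample bounds on the survivor average causal effect in the presence of a binary covariate with conditionally ignorable treatment assignment. \emph{International Journal of Biostatistics} 10. doi:10.1515/ijb-2013-0039.

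Horowitz, J.L., Manski, C.F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Huber, M., Mellace, G. (2015). Sharp bounds on causal effects under sample selection. \emph{Oxford Bulletin of Economics and Statistics} 77, 129--151.

Imai, K. (2008). Sharp bounds on the causal effects in randomized experiments with ``truncation-by-death''. \emph{Statistics \& Probability Letters} 78, 144--149.

Jagannathan, R. (1966). On some properties of programming problems in parametric form pertaining to fractional programming. \emph{Management Science} 12, 609--615.

Ji, W., Lei, L., Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Lee, D.S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

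Rockafellar, R.T., Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2, 21--41.

Semenova, V., Khandamiryan, G., Korobka, Y. (2026). Efficient estimation of sharp bounds in a class of potential outcomes models. arXiv:2612.38350.

Zhang, J.L., Rubin, D.B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28, 353--368.
\par\endgroup

\appendix
\section{Proofs of the results}

Whenever $w$ is fixed, we suppress the conditioning on it and write $p_z=P_{1\cdot zw}$, $\pi=\pi_{0\cdot w}$, $q=q_w$ and $r=r_w$.

\subsection{Proof of Proposition \ref{law}}\label{pf1}
\begin{proof}
For $0<u<p_z$, let $Q_z(u)=\inf\{y:F_{11\cdot zw}(y)\ge u\}$. This is finite, and
\begin{equation}\label{quant}
Q_z(u)\le y\iff u\le F_{11\cdot zw}(y).
\end{equation}
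In particular, $Q_z$ is jointly measurable in $(u,w)$. Draw $(W,Z)$ from its observed law and, independently, a uniform variable $U$ on $(0,1)$. Put $U_1=U$ and $U_0=U-(p_1-r)$, and set
\[
S(z)=I(0<U_z<p_z),\qquad Y(z)=Q_z(U_z)\quad\text{when }S(z)=1.
\]
Assumption~\ref{a2} holds by construction. The two survival events say that $U$ lies in $(0,p_1)$ and in $(p_1-r,\,p_1-r+p_0)$, respectively. Both intervals lie in $(0,1)$, because $p_0+p_1-1\le r\le p_1$. Thus $\Pr\{S(z)=1\}=p_z$, and (\ref{quant}) gives $\Pr\{S(z)=1,Y(z)\le y\}=F_{11\cdot zw}(y)$. The law is therefore compatible.

Since $r\le p_0$, the intervals intersect in $(p_1-r,p_1)$, so
\[
g_0=\{p_1-r<U_1<p_1\}=\{0<U_0<r\}.
\]
On this event, (\ref{quant}) shows that $Y(1)>y$ exactly when $U_1>p_1-F_{01\cdot1w}(y)$, and that $Y(0)\le y$ exactly when $U_0\le F_{11\cdot0w}(y)$. Taking lengths gives the three claimed probabilities.
\end{proof}

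\subsection{Proof of Theorem \ref{main}}\label{pf2}
\begin{proof}
Put $t=0$ in (\ref{tail}) and divide by $\pi\ge q>0$:
\begin{equation}\label{tail0}
\SACE_w=\int\big[\Pr\{Y(1)>y\mid g_0\}+\Pr\{Y(0)\le y\mid g_0\}-1\big]\,dy.
\end{equation}
The event $g_0$ is contained in each survival event and has probability at least $q$. Hence
\begin{equation}\label{two}
\begin{aligned}
\Pr\{Y(1)>y\mid g_0\}&\le\min\{F_{01\cdot1w}(y)/q,\,1\},\\
\Pr\{Y(0)\le y\mid g_0\}&\le\min\{F_{11\cdot0w}(y)/q,\,1\}.
\end{aligned}
\end{equation}
By (\ref{split}) with $r=1$, the integrand of (\ref{tail0}) is at most $R_0(y,w)$. Under the law of Proposition~\ref{law} with $r_w=q_w$, both lines of (\ref{two}) are equalities for every $y$. So $R_0(\cdot,w)$ is integrable, and its integral is an attained upper bound.

Exchanging the labels of the two arms leaves $q$ unchanged, turns $\SACE_w$ into $-\SACE_w$, and turns $R_0(y,w)$ into $-L_0(y,w)$. This gives the lower bound and its attainment.
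\end{proof}

\subsection{Proof of Theorem \ref{overall}}\label{pf3}
\begin{proof}
Exchanging the arms and translating $y$ turns $\SACE$, $R_0$, $H_R(t)$ and $D_R(t)$ into $-\SACE$, $-L_0$, $-H_L(-t)$ and $D_L(-t)$. It therefore suffices to treat the upper bound.

(i) Fix $t$ and $w$, and write $a=F_{01\cdot1w}(y+t)$ and $b=F_{11\cdot0w}(y)$. The two probabilities in (\ref{tail}) are at most $\min\{a,\pi\}$ and $\min\{b,\pi\}$. By (\ref{split}) and $\pi\ge q$, the integrand $J$ of (\ref{tail}) satisfies
\begin{equation}\label{chain}
J\ \le\ \min\{a,\,b,\,a+b-\pi,\,\pi\}\ \le\ \min\{a,\,b,\,a+b-q\}=h_w(a,b).
\end{equation}
Every law from Proposition~\ref{law} makes the first inequality an equality. To make the second one an equality as well, choose
\[
r=\max\{q,c\},\qquad c=\sup_y\min\{a,b\}.
\]
This choice is admissible. Both $q$ and $c$ are at most $\min\{p_0,p_1\}$, and $c$ is measurable in $w$ because right-continuity allows the supremum to be taken over rational $y$.

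At every $y$ we have
\[
\min\{a,b\}\le c\le\max\{a,b\}.
\]
The right inequality holds because moving $y$ to the right cannot increase $a$, and moving it to the left cannot increase $b$. If $\pi=r=c$, these inequalities show that both minima in (\ref{chain}) equal $\min\{a,b\}$. If $\pi=r=q$, the two minima differ only by the entry $q$, which is redundant because $q\ge c\ge\min\{a,b\}$. Thus the chosen law gives equality throughout (\ref{chain}), for all $y$ and $w$.

Integrating over $y$ and $W$ shows that $H_R(t)$ is finite and that
\begin{equation}\label{max}
H_R(t)=\max_{\text{compatible laws}}\ E(\pi_{0\cdot W})\,(\SACE-t).
\end{equation}
Each function of $t$ on the right is affine, with slope between $-1$ and $-E(q_W)<0$. Hence, for $s<t$,
\[
E(q_W)(t-s)\le H_R(s)-H_R(t)\le t-s,
\]
so $H_R$ has exactly one zero $R^*$. At $t=R^*$, (\ref{max}) says that $\SACE\le R^*$ under every compatible law, with equality under at least one.

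(ii) We have
\[
h_w(a,b)=\min\{a,\,b,\,a+b-q,\,q\}+[\min\{a,b\}-q]_+.
\]
Indeed, if $\min\{a,b\}\le q$, the entry $q$ is redundant and the last term vanishes. Otherwise both sides equal $\min\{a,b\}$.

The first term on the right is $J$ under the law of Proposition~\ref{law} with $r_w=q_w$. That law has $\pi_{0\cdot w}=q_w$ and, by Appendix~\ref{pf2}, $\SACE=R_0$. Integrating gives
\[
H_R(t)=E(q_W)(R_0-t)+D_R(t).
\]
Setting $t=R^*$ gives the formula for $R^*$. Setting $t=R_0$ gives $H_R(R_0)=D_R(R_0)\ge0$. By (\ref{max}), $\SACE\le R_0$ holds for every compatible law exactly when this number is zero.
\end{proof}

\subsection{Proof of Proposition \ref{extra}}\label{pf4}
\begin{proof}
Under Assumption~\ref{a3} we have $\pi=p_0$, so $p_0$ may replace $q$ in (\ref{two}) and in its version with the arms exchanged. Under Assumption~\ref{a4}, $F_{11\cdot zw}(y)/p_z$ is a weighted average of $\Pr\{Y(z)\le y\mid g_0\}$ and a probability at least as large. In each row, therefore, for $z=0,1$,
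\[
\Pr\{Y(z)>y\mid g_0\}\le\min\{F_{01\cdot zw}(y)/d,1\},\qquad
\Pr\{Y(z)\le y\mid g_0\}\le\min\{F_{11\cdot zw}(y)/e_z,1\}.
\]
Insert these inequalities into (\ref{tail0}) and into its version with the arms exchanged. Each bounding integrand lies on one side of an integrable function, so its integral is well defined.
\end{proof}

\end{document}
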